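# A SHORT PROOF OF STRONG CONVERGENCE FOR A SELF-ADAPTIVE INERTIAL METHOD FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Split feasibility problem; Variational inequality; Hilbert spaces; Self-adaptive step size; Strong convergence

**ABSTRACT**

Pham and Vu stated a strong convergence theorem for a self-adaptive inertial method for consistent split feasibility problems in real Hilbert spaces. As printed, the theorem is false, because its hypotheses let the step size vanish too quickly. We give a counterexample and a short proof of the corrected theorem. The correction is one ratio condition on the parameters. It holds whenever the relaxation parameters stay in a compact subinterval of $(0,2)$ and the constants added to the denominator of the step size are bounded. The same proof shows that, under the printed hypotheses alone, the conclusion holds if and only if the distance from the images of the iterates to the target set tends to zero. It therefore covers every run of the method for which the printed conclusion is true. The proof uses no preliminary bound on the iterates, no convergence lemma for real sequences and no analysis of two monotonicity cases.

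## 1. Introduction

Consider a bounded linear operator $F:H_0\to H_1$ between real Hilbert spaces, and nonempty closed convex sets $C\subset H_0$ and $Q\subset H_1$. The *split feasibility problem* of Censor and Elfving [1] asks for a point of

$$\Omega=\{u\in C: Fu\in Q\}. \tag{SFP}$$

Radiation therapy planning is one of its applications [2]. Byrne's CQ-algorithm [3] alternates a step in the direction $-F^*(I-P_Q)Fx$ with the projection onto $C$. López et al. [4] computed the length of this step from the current residual, so that $\|F\|$ is not needed. Pham and Vu [5] combined such a rule with inertia and with Moudafi's viscosity term [6]. Their main result [5, Theorem 3.1] asserts strong convergence to the solution of a variational inequality over $\Omega$.

The usual proof of such a result has three stages. One bounds the iterates, derives a recursion for their squared distance to the solution, and applies a lemma on real sequences. In [5], the last stage uses Xu's lemma [7] and Maingé's lemma [8] in two separate cases. Saejung and Yotkaew [9] and He and Yang [10] put these cases inside a single lemma. Another route absorbs the descent term into the remainder of Xu's recursion (see, e.g., [11]). The shortest treatment known to us, and the closest to this paper, is Sulaver's [12, Lemmas 2.1 and 2.2, Theorem 4.1]. It concerns a split iteration for more general operators, without inertia and with steps bounded in terms of the operator norm. It also has the three stages.

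In this paper we replace the three stages by one claim: *eventually, every step either contracts the distance to the solution by a prescribed factor or ends within $\varepsilon$ of the solution.* At an index where the claim fails, a single inequality bounds the iterate and makes the descent term small, and it then yields a contradiction. The theorem of [5] needs an additional hypothesis (Example 3.1). Theorem 3.1 gives a sufficient one on the parameters, and a necessary and sufficient one on the iterates.

Several ingredients are borrowed. Looking only at indices where the distance fails to decrease is Maingé's idea [8], and an argument at the crossings of a fixed level appears in [13, Lemma 3.1]. Sulaver [12] uses the fact that the descent term at critical indices has the order of the viscosity weight, and obtains ratio conditions and scalar counterexamples of the kind given below. Our contribution is the choice of indices and the resulting inequality (6).

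## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $d(x,D)$ for the distance from $x$ to a set $D$. Apart from Banach's contraction principle, we need only the following textbook facts about a real Hilbert space $H$.

**Lemma 2.1** (see [14, Chapters 3 and 4]). *Let $D\subset H$ be nonempty, closed and convex. The metric projection $P_D$ is nonexpansive, and a point $y\in D$ equals $P_Dx$ exactly when $\langle x-y,p-y\rangle\le 0$ for all $p\in D$.*

In particular,

$$\langle x-P_Dx,\,x-p\rangle\ge\|x-P_Dx\|^2\qquad(x\in H,\ p\in D). \tag{1}$$

**Lemma 2.2** (see [14, Chapters 2 and 9]). *Every bounded sequence in $H$ has a weakly convergent subsequence. If $g:H\to\mathbb R$ is convex and continuous and $p^k\rightharpoonup p$, then $g(p)\le\liminf_k g(p^k)$.*

## 3. Main Results

The assumptions and the algorithm are those of [5].

**Assumption 3.1.**

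(A1) The operator $F$ is linear and bounded, and $C$, $Q$ are nonempty, closed and convex.

(A2) The mapping $f:H_0\to H_0$ is $\tau$-Lipschitz for some $\tau\in[0,1)$.

(A3) $\Omega\ne\emptyset$.

**Algorithm 1**

**Step 0.** Take $x^0,x^1\in H_0$, $\eta\in(0,1)$, and sequences $\rho_k\in(0,2)$, $e_k>0$ and $\alpha_k\in(0,1)$ with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. For $k=1,2,\dots$, carry out Steps 1–4.

**Step 1.** Put $w^k=x^k+\theta_k(x^k-x^{k-1})$, the numbers $\theta_k\in[0,1)$ being chosen so that

$$\delta_k:=\frac{\theta_k}{\alpha_k}\|x^k-x^{k-1}\|\to0 .$$

**Step 2.** With $r^k=Fw^k-P_QFw^k$, put

$$\gamma_k=\frac{\rho_k\|r^k\|^2}{\|F^*r^k\|^2+e_k},\qquad y^k=w^k-\gamma_kF^*r^k .$$

**Step 3.** With $s^k=y^k-P_Cy^k$, put $z^k=y^k-\eta s^k$.

**Step 4.** Put $x^{k+1}=\alpha_kf(x^k)+(1-\alpha_k)z^k$.

We begin with the standard descent estimate (compare [4], [5]).

**Lemma 3.1.** *Under Assumption 3.1, set $h_k=(2-\rho_k)\gamma_k\|r^k\|^2\ge 0$. Then, for every $u\in\Omega$,*

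$$h_k+\eta\|s^k\|^2\le\|w^k-u\|^2-\|z^k-u\|^2. \tag{2}$$

*Proof.* By (1), we have $\langle F^*r^k,w^k-u\rangle=\langle r^k,Fw^k-Fu\rangle\ge\|r^k\|^2$ and $\langle s^k,y^k-u\rangle\ge\|s^k\|^2$. Also $\gamma_k\|F^*r^k\|^2\le\rho_k\|r^k\|^2$. Expanding the squares in Steps 2 and 3 therefore gives

$$\|y^k-u\|^2\le\|w^k-u\|^2-h_k,\qquad \|z^k-u\|^2\le\|y^k-u\|^2-\eta(2-\eta)\|s^k\|^2 .$$

Add these inequalities and use $2-\eta\ge1$. ∎

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\{x^k\}$ be generated by Algorithm 1. There is exactly one $u^*\in\Omega$ such that*

$$\langle u^*-f(u^*),\,u-u^*\rangle\ge0\qquad\text{for all }u\in\Omega. \tag{VIP}$$

*The sequence $\{x^k\}$ converges strongly to $u^*$ under either of the following conditions:*

(a) $\displaystyle\beta_k:=\frac{\alpha_k(1+e_k)}{\rho_k(2-\rho_k)}\to0$;

(b) $d(Fx^k,Q)\to0$.

*Conversely, $x^k\to u^*$ implies* (b).

*Proof.* The function $g(x)=d(x,C)+d(Fx,Q)$ is convex, continuous and nonnegative, and $\Omega$ is its zero set. Hence $\Omega$ is closed and convex. By Lemma 2.1, (VIP) says that $u^*$ is a fixed point of the contraction $P_\Omega f$, so $u^*$ exists and is unique. The converse assertion follows from $d(Fx^k,Q)\le\|F\|\,\|x^k-u^*\|$.

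Now assume (a) or (b), and write

$$a_k=\|x^k-u^*\|,\qquad v=f(u^*)-u^*,\qquad \kappa=\tfrac12(1-\tau).$$

Fix $\varepsilon>0$. We claim that, for some $N$,

$$a_{k+1}\le\max\{\varepsilon,\ (1-\kappa\alpha_k)a_k\}\qquad\text{for all }k\ge N. \tag{3}$$

This suffices. Indeed, (3) gives $a_n\le\max\{\varepsilon,\ a_N\prod_{k=N}^{n-1}(1-\kappa\alpha_k)\}$ for $n>N$. The product tends to $0$ because $\sum_k\alpha_k=\infty$, and $\varepsilon$ is arbitrary.

Suppose that the claim is false. Then there is an infinite set $K$ of indices with

$$a_{k+1}>\varepsilon\qquad\text{and}\qquad a_{k+1}>(1-\kappa\alpha_k)a_k. \tag{4}$$

From now on $k\in K$, and all limits and $O$-estimates are taken along $K$.

*The basic inequality.* Put $\Delta_k=\|w^k-u^*\|-\|z^k-u^*\|$, which is nonnegative by (2). By Step 1, $\|z^k-u^*\|\le a_k+\alpha_k\delta_k-\Delta_k$. Take the inner product of

$$x^{k+1}-u^*=\alpha_k\big(f(x^k)-f(u^*)\big)+(1-\alpha_k)(z^k-u^*)+\alpha_kv$$

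with the unit vector $\xi^k=(x^{k+1}-u^*)/a_{k+1}$. This gives

$$a_{k+1}\le(1-2\kappa\alpha_k)a_k-(1-\alpha_k)\Delta_k+\alpha_k\big(\delta_k+\langle v,\xi^k\rangle\big). \tag{5}$$

By (4), $(1-2\kappa\alpha_k)a_k\le(1-\kappa\alpha_k)^2a_k\le(1-\kappa\alpha_k)a_{k+1}$. Substituting this in (5) and dividing by $\alpha_k$, we obtain

$$\kappa\,a_{k+1}+\frac{1-\alpha_k}{\alpha_k}\,\Delta_k\le\delta_k+\langle v,\xi^k\rangle. \tag{6}$$

*Asymptotic feasibility along $K$.* The right side of (6) is at most $\delta_k+\|v\|$, so $a_{k+1}=O(1)$ and $\Delta_k=O(\alpha_k)$. Since (4) gives $a_k\le2a_{k+1}$, the vectors $x^k$, $f(x^k)$, $w^k$, $z^k$ and $r^k$ are bounded along $K$. By (2),

$$h_k+\eta\|s^k\|^2\le2\|w^k-u^*\|\,\Delta_k=O(\alpha_k).$$

Thus $d(y^k,C)=\|s^k\|\to0$ and $x^{k+1}-y^k=\alpha_k(f(x^k)-z^k)-\eta s^k\to0$. Hence $d(x^{k+1},C)\to0$.

We also have $d(Fx^{k+1},Q)\to0$. Under (b) this is assumed. Under (a), Step 2 and $h_k=O(\alpha_k)$ give

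$$\|r^k\|^4=\frac{(\|F^*r^k\|^2+e_k)\,h_k}{\rho_k(2-\rho_k)}=O(\beta_k),\qquad \|y^k-w^k\|^2\le\frac{\rho_kh_k}{2-\rho_k}=O(\beta_k),$$

so $d(Fx^{k+1},Q)\le\|r^k\|+\|F\|\,\|x^{k+1}-w^k\|\to0$. We conclude that $g(x^{k+1})\to0$.

*The contradiction.* By Lemma 2.2, along a subsequence of $K$ we have $x^{k+1}\rightharpoonup\hat u$ with $g(\hat u)=0$, that is, $\hat u\in\Omega$. Multiplying (6) by $a_{k+1}>\varepsilon$ yields

$$\kappa\varepsilon^2\le\delta_ka_{k+1}+\langle v,\,x^{k+1}-u^*\rangle .$$

In the limit, $\kappa\varepsilon^2\le\langle v,\hat u-u^*\rangle$, whereas $\langle v,\hat u-u^*\rangle\le0$ by (VIP). This contradiction proves (3). ∎

**Remark 3.1.** Condition (a) holds for every admissible $\{\alpha_k\}$ if $\{\rho_k\}$ lies in a compact subinterval of $(0,2)$ and $\{e_k\}$ is bounded. This includes constant $\rho_k$ and $e_k$, the choice made in the experiments of [5]. Condition (a) also allows $\rho_k\to0$, $\rho_k\to2$ or $e_k\to\infty$, provided this happens slowly enough.

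**Example 3.1.** The statement in [5] assumes neither (a) nor (b), and in that form it is false. The following example is of the same type as [12, Proposition 5.5]. Let $H_0=H_1=C=\mathbb R$, $Q=\{0\}$, $F=I$ and $f\equiv2$, so that $\Omega=\{0\}$ and $u^*=0$. Take any $\eta\in(0,1)$, together with $x^0=x^1=1$, $\theta_k=0$, $\alpha_k=1/(k+2)$, and either

$$\rho_k=1,\quad e_k=k\qquad\text{or}\qquad\rho_k=\frac2{k+1},\quad e_k=1 .$$

All hypotheses of [5, Theorem 3.1] are satisfied. If $x^k=1$, then $r^k=1$, $\gamma_k=1/(k+1)$ and $z^k=k/(k+1)$, so

$$x^{k+1}=\frac2{k+2}+\frac{k+1}{k+2}\cdot\frac k{k+1}=1 .$$

Hence $x^k=1$ for all $k$, and $x^k\not\to u^*$. The step that fails in [5] is its equation (5), where $r^k\to0$ is inferred from $h_k\to0$. Both parameter choices have $\beta_k<1$, so (a) cannot be weakened to boundedness of $\{\beta_k\}$.

## 4. Conclusion

Under Assumption 3.1 and the ratio condition (a), Algorithm 1 converges strongly to the solution of (VIP). Some added condition is unavoidable (Example 3.1), and without (a) this convergence holds exactly when $d(Fx^k,Q)\to0$ (Theorem 3.1). Both results follow from the descent estimate (2), inequality (6) and one weakly convergent subsequence. Inequality (6) takes the place of the boundedness lemma, the recursion for squared distances and the sequence lemmas used in the earlier proofs.
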